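# Model Detection for Additive Models with Longitudinal Data and an Unknown Unstructured Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation and the detection of zero, linear and nonlinear components in an additive model for $n$ subjects observed at $m$ visits. The within-subject error covariance is unknown, unstructured and possibly ill conditioned. We assume a fixed number of components of known smoothness $r$, mixing covariates that vary within subjects, conditions on the first two moments of the errors, and $\log m$ at most a small multiple of $\sqrt n$. Given upper bounds $\lambda_1\ge\dots\ge\lambda_m$ on the eigenvalues of the covariance, replace those after the $q$th by their mean, and let $N_q$ be $n$ times the sum of the reciprocals. If the errors are not almost degenerate, a procedure that does not know the $\lambda_k$ has squared error of order $N_q^{-2r/(2r+1)}$ and detects the model at separations of order $N_q^{-2r/(4r+1)}$, with $q$ a small multiple of $n$. With $q=8n$ the same expressions are minimax lower bounds. The bounds match when $m$ is at most a small multiple of $n$. They also match for all admissible $m$ when $\lambda_k=mk^{-a}$ with $1<a<4r$, in which case the effective sample size is of order $nm\min(n,m)^{a-1}$.

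**Keywords:** Additive Model, Model Detection, Longitudinal Data, Unknown Covariance, Minimax Rate

## 1. Introduction

Many longitudinal studies measure each subject often, so that the errors within a subject are strongly correlated and their covariance matrix is large. A convenient description of the mean in such studies is the additive model [1],

$$Y_{ij}=\mu_j+\sum_{l=1}^d f_l\big(X_{ij}^{(l)}\big)+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1}$$

Here $X_{ij}\in[0,1]^d$ with $d$ fixed, the visit effects $\mu_j$ are unknown, and $\int_0^1f_l=0$. Model detection means deciding whether each $f_l$ is zero, linear or nonlinear.

Wu and Xue [2] treated this problem by combining two SCAD penalties with the quadratic inference function of [3]. For fixed $m$ and a fixed positive definite covariance, they obtained a local minimizer with squared error $O_p(n^{-2r/(2r+1)})$ that detects a fixed model consistently. Related methods are given in [4]–[6] for independent data and in [7] [8] for variable selection with correlated data. The recent paper [9] detects structure in varying coefficient models with bounded cluster sizes. In [10] the cluster size may grow, but the eigenvalues of the correlation matrix stay away from zero.

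For fixed $m$, using the correlation is known to reduce the asymptotic variance [11]. For the dependent errors considered in [12], the minimax rate is the slower of the usual rate and a term caused by dependence. The rate $n^{-1}+(nm)^{-2r/(2r+1)}$ of [13] [14] concerns a different kind of dependence, in which the subject effect is a random function of the covariate. The exponent $2r/(4r+1)$ is classical in testing [15]. It appears for additive models with independent errors in [16], and sharp selection boundaries in white noise are given in [17].

These works do not determine how much of an unknown covariance can be exploited when $m$ is large, possibly much larger than $n$. Under the conditions of Section 2.2, we show that the answer is about $n$ leading eigenvalues, with the remaining ones acting only through their arithmetic mean. The contributions are as follows.

1) We construct a procedure whose estimation error and detection boundary are governed by the resulting effective sample size. For detection we require that the errors are not almost degenerate.

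2) We prove lower bounds of the same form for each sequence of eigenvalue bounds. They show that ignorance of the covariance can cost a power of $m/n$.

3) In the setting of [2], we keep the estimation rate and detect the model uniformly down to separations of order $n^{-2r/(4r+1)}$. The penalty levels in [2] must exceed the larger order $n^{-r/(2r+1)}$.

Several ideas are borrowed. The fitting step follows multilevel Monte Carlo approximation [18] and sieve stochastic gradient descent [19], analysed through second moments as in [20]. The sample covariance is bounded below by the small-ball method [21]. The lower bound uses the exchange of rows and columns in a Gaussian factor model [22], and the fact that a long spectral tail acts like a multiple of the identity [23]. Removing unknown factors from panel errors is familiar in linear regression [24].

Section 2 describes the procedure and states the theorems. Section 3 works out examples, and Section 4 lists what remains open. All proofs are in the **Appendix**.

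## 2. Methodology and Asymptotic Properties

### 2.1. Additive Models with Reweighted Multilevel Splines

Let $\mathcal H$ be the space of additive functions $h=\sum_lh_l(x^{(l)})$ with $\int h_l=0$, equipped with the norm $\|\cdot\|$ of $L^2([0,1]^d)$. Put $f=\sum_lf_l$ and

$$\theta=\frac{2r}{2r+1},\qquad \beta=\frac2{4r+1}.$$

For $K=1,2,4,\dots$, let $V_K\subset\mathcal H$ consist of the functions whose components are polynomials of degree at most $\lceil r\rceil$ on each of $K$ equal intervals. These spline spaces are nested. Let $B_1,\dots,B_p$ be an orthonormal basis of $V_K$.

For an $m\times m$ matrix $S$, let $S_{[b]}$ be its block-diagonal part for consecutive blocks of $b$ visits. The last block may be shorter, and $S_{[b]}=S$ if $b\ge m$.

The procedure depends on $r$, $d$ and the constants $L,\kappa$ of Section 2.2. Put $\bar\kappa=4\kappa^{-2}$ and $\gamma=1-\kappa/(2\bar\kappa)$. Let $Q,J_0,J'$ be the least positive integers with

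$$8\gamma^Q\le4^{-r},\qquad \theta^{J_0}\le\frac1{(2r+1)(4r+1)},\qquad \gamma^{J'}\le(nm)^{-2r}.$$

Let $J=J_0+\lceil(2r+1)\log\log(nm)\rceil$, and let $\epsilon>0$ be a sufficiently small constant depending on $r,d,L,\kappa$.

**Pairing.** Form four disjoint groups of $n_0=\lfloor n/10\rfloor$ pairs of subjects. For a pair $(i,i')$ define the vectors

$$Z=\frac{Y_i-Y_{i'}}{\sqrt2},\qquad \Delta h=\Big(\frac{h(X_{ij})-h(X_{i'j})}{\sqrt2}\Big)_{j\le m},\qquad e=\frac{\varepsilon_i-\varepsilon_{i'}}{\sqrt2}.$$

Then $Z=\Delta f+e$. No pair will be used twice. To divide a group into $T$ batches we use the sizes

$$w_\nu(T)=\big\lfloor n_0(\nu^{-2}+T^{-1})/3\big\rfloor,\qquad \nu=T,\dots,1,$$

whose sum is at most $n_0$.

**A step.** A *weight* is a positive semidefinite $m\times m$ matrix $A$ of trace one. A step in $V_K$ replaces $g\in V_K$ by

$$g^+=g+\bar\kappa^{-1}\sum_{s=1}^pB_s\,\operatorname{ave}\big\{(\Delta B_s)^{\mathrm T}A(Z-\Delta g)\big\}, \tag{2}$$

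where the average is over a batch of new pairs.

**A fit.** Given a weight $A$, a number $\tau>0$ and $w$ new pairs, put $k_*=\lfloor\log_2(\epsilon\tau^{-1/(2r)})\rfloor$. Start from $g=0$. For $k=0,\dots,k_*$, make $Q$ steps in $V_{2^k}$, each with batch size $\lceil w2^{k-k_*}/(4Q)\rceil$. Make no steps if $k_*<0$. Project the result onto the ball $\|g\|\le L\sqrt d$ and call it $\operatorname{Fit}(A,\tau,w)$.

**Estimation.** Put $\hat f_{(J+1)}=0$. For $\nu=J,\dots,1$, let $w_\nu=w_\nu(J)$ and $b_\nu=\lfloor\epsilon w_\nu\rfloor$, and do the following.

1. From $w_\nu$ pairs of the first group, compute
$$\hat S_\nu=\big[\operatorname{ave}\,(Z-\Delta\hat f_{(\nu+1)})(Z-\Delta\hat f_{(\nu+1)})^{\mathrm T}\big]_{[b_\nu]}.$$
2. Find $\tau_\nu>0$ such that $W_\nu=(\hat S_\nu+\tau_\nu I)^{-1}$ satisfies
$$w_\nu\operatorname{tr}W_\nu=\tau_\nu^{-1/\theta}. \tag{3}$$
3. From the second group, compute $\hat f_{(\nu)}=\operatorname{Fit}(W_\nu/\operatorname{tr}W_\nu,\tau_\nu,w_\nu)$.

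The estimator is $\hat f=\hat f_{(1)}$.

**Detection.** Put $z(M)=M^{\beta-1}\log(nm)$. Find $\hat M>0$ such that $W=(\hat S_1+z(\hat M)I)^{-1}$ satisfies

$$n\operatorname{tr}W=\hat M. \tag{4}$$

Equations (3) and (4) have unique roots, since in each the ratio of the two sides is continuous and strictly monotone with range $(0,\infty)$.

Let $K$ be the largest of $1,2,4,\dots$ not exceeding $\epsilon\hat M^\beta$. Starting from zero, make $J'$ steps in $V_K$ with weight $W/\operatorname{tr}W$ and batch sizes $w_{J'}(J'),\dots,w_1(J')$. Doing this on the third and fourth groups gives $g'$ and $g''$. If $\epsilon\hat M^\beta<1$, put $g'=g''=0$. For an orthogonal projection $P$ of $\mathcal H$, define

$$D(P)=\max\{\langle Pg',Pg''\rangle,0\}^{1/2},\qquad \hat\rho=\hat M^{-2r/(4r+1)}.$$

Let $P_l$ project onto the $l$th component, and let $R_l$ project onto the part of that component orthogonal to linear functions. Choose $\omega\ge1$. Label component $l$

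- *nonlinear* if $D(R_l)>\omega\hat\rho$;
- *linear* if $D(R_l)\le\omega\hat\rho<D(P_l)$;
- *zero* otherwise.

In these three cases the final estimator $\tilde f$ has $l$th component $P_l\hat f$, $(P_l-R_l)\hat f$ and $0$, respectively.

### 2.2. Asymptotic Properties

The pairs $(X_i,\varepsilon_i)$, with $X_i=(X_{i1},\dots,X_{im})$, are independent and identically distributed. Their law may depend on $n$ and $m$. Let $\Gamma(h)$ be the covariance matrix of $(h(X_{ij}))_{j\le m}$.

Put $\phi(0)=1$. For $k\ge1$, let $\phi(k)$ be the least nonnegative number such that

$$|P(F\cap F')-P(F)P(F')|\le\phi(k)\min\{P(F),P(F')\}$$

for all $j$, all $F\in\sigma(X_{is}:s\le j)$ and all $F'\in\sigma(X_{is}:s\ge j+k)$.

For $\lambda_1\ge\dots\ge\lambda_m>0$, let $\mathcal S(\lambda)$ be the set of positive definite matrices whose $k$th largest eigenvalue is at most $\lambda_k$ for every $k$. The eigenvectors are unrestricted. We use the following conditions, with $r,L>0$ and $0<\kappa\le1/2$.

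**(A1)** Each $X_{ij}$ has a density bounded by $1/\kappa$, and $\sum_{k\ge0}(k+1)^2\phi(k)^{1/2}\le1/\kappa$.

**(A2)** $\Gamma(h)\succeq\kappa\|h\|^2I$ for all $h\in\mathcal H$.

**(A3)** $E(\varepsilon_i\mid X_i)=0$. For some $\Sigma\in\mathcal S(\lambda)$, we have $E(\varepsilon_i\varepsilon_i^{\mathrm T}\mid X_i)\preceq\Sigma$ and $E|u^{\mathrm T}\varepsilon_i|\ge\kappa(u^{\mathrm T}\Sigma u)^{1/2}$ for all $u\in\mathbb R^m$.

**(A4)** The derivatives of each $f_l$ of orders $0,\dots,\lceil r\rceil-1$ are bounded by $L$. The last of them is Hölder with exponent $r-\lceil r\rceil+1$ and constant $L$.

**(A5)** $n\ge3$ and $n\ge C_0\log^2(nm)$.

Throughout, $c,C,c_0,C_0$ denote positive constants that depend only on $r,d,L,\kappa$, with $c_0$ sufficiently small and $C_0$ sufficiently large.

Condition (A3) holds for centred Gaussian errors that are independent of the covariates and have any covariance in $\mathcal S(\lambda)$. It requires no moment beyond the second.

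Conditions (A1) and (A2) hold uniformly in $m$ if the covariates form a Markov chain whose initial and transition densities lie in $[\eta,1/\eta]$. In that case $\phi$ decays geometrically by Doeblin's argument. Given the even visits, the odd visits are independent with densities at least $\eta^3$, and conversely. Averaging the two conditional variance bounds gives $\Gamma(h)\succeq\eta^3\|h\|^2I/2$.

For an integer $q\ge0$, let $\lambda^{(q)}$ be the sequence obtained by replacing each of $\lambda_{q+1},\dots,\lambda_m$ by their mean. Thus $\lambda^{(q)}=\lambda$ if $q\ge m$. The **effective sample size** is

$$N_q=n\sum_{k=1}^m\frac1{\lambda_k^{(q)}}. \tag{5}$$

As $q$ increases, $nm/N_q$ decreases from the arithmetic mean of the $\lambda_k$ to their harmonic mean. We call $q$ **regular** if

$$N_q\ge1\qquad\text{and}\qquad N_q\lambda_m^{(q)}\ge N_q^\beta\log(nm). \tag{6}$$

The second inequality excludes almost degenerate errors. It holds whenever $N_q\le\{n/\log(nm)\}^{2r+1/2}$. For $q\le m/2$, it holds whenever $N_q\le\{nm/(2\log(nm))\}^{2r+1/2}$.

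To treat estimation without (6), let $\bar N_q$ be the unique positive root of $N=n\sum_k(\lambda_k^{(q)}+N^{-\theta})^{-1}$. The procedure uses none of $\Sigma$, $\lambda$ and $q$.

**Theorem 1.** Assume (A1)–(A5).

a) If $q\le c_0n$ is regular, then $E\|\hat f-f\|^2\le CN_q^{-2r/(2r+1)}$.

b) For every $q\le c_0n/\log\log(nm)$, regular or not, $E\|\hat f-f\|^2\le C\bar N_q^{-2r/(2r+1)}$.

The difficulty of detection is measured by $\operatorname{sep}(f)$, the smallest nonzero number among $\|P_lf\|$ and $\|R_lf\|$, $l\le d$. We put $\operatorname{sep}(0)=\infty$ and $\rho_q=N_q^{-2r/(4r+1)}$.

**Theorem 2.** Assume (A1)–(A5), and let $q\le c_0n$ be regular. With probability at least $1-C\omega^{-2}-n^{-1}$, the following hold together:

a) $\tilde f_l=0$ whenever $f_l=0$;

b) $\tilde f_l$ is a linear function whenever $f_l$ is;

c) every component is labelled correctly, provided $\operatorname{sep}(f)\ge\omega^2\rho_q$.

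Moreover, $E\|\tilde f-f\|^2\le C\big(N_q^{-2r/(2r+1)}+\omega^2\rho_q^2\big)$.

If $N_q\to\infty$, then $\rho_q^2$ is of smaller order than the estimation rate. A slowly diverging $\omega$ therefore gives consistent detection as $n\to\infty$ without changing that rate.

The next theorem shows that no procedure can exploit more than $8n$ eigenvalues in the sense of (5).

**Theorem 3.** Let the covariates have any law satisfying (A1), and let the errors be $N(0,\Sigma)$, independent of the covariates. Let $n\ge C_0$ and $q\ge8n$. Procedures may depend on $\lambda$ and on the covariate law.

a) Take $N=N_q$ with $q$ regular, or $N=\bar N_q$ with $\bar N_q\ge1$. For every estimator $\check f$ there are $\mu$, $\Sigma\in\mathcal S(\lambda)$ and $f$ satisfying (A4) such that
$$P\big(\|\check f-f\|^2\ge cN^{-2r/(2r+1)}\big)\ge c.$$

b) Let $q$ be regular. For every labelling rule there are $\mu$, $\Sigma\in\mathcal S(\lambda)$ and $f$ satisfying (A4), with $\operatorname{sep}(f)\ge c\rho_q$, for which the rule errs with probability at least $1/3$.

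When the covariates have the same marginal law at all visits, the proof uses only a common intercept $\mu_1=\dots=\mu_m$.

Theorems 1–3 determine both minimax rates whenever $\lfloor c_0n\rfloor$ and $8n$ are regular and $N_{\lfloor c_0n\rfloor}\asymp N_{8n}$. Since $N_q$ depends on $q$ only through $\lambda^{(q)}$, the last condition is automatic for $m\le c_0n$.

Condition (A2) excludes covariates that are constant within a subject. It can be weakened if diagonal weights are used.

**Corollary 1.** Replace (A2) by the condition that each $X_{ij}$ has density at least $\kappa$, and take all $b_\nu=1$. Then Theorems 1 and 2 hold with $q=0$.

This covers the setting of [2], where $m$ and the law of $(X_i,\varepsilon_i)$ are fixed, $r\ge2$, and the error covariance is positive definite. We read the error conditions there as $E(\varepsilon_i\mid X_i)=0$ with bounded conditional variances. Then (A1) holds because $\phi(k)=0$ for $k\ge m$. Condition (A3) holds with $\Sigma$ a multiple of $I$, by compactness of the unit sphere. Hence $N_0\asymp n$, and $q=0$ is regular for large $n$.

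The intercepts can also be estimated. Averaging $Y_{ij}-\hat f(X_{ij})$ over the unused subjects estimates $\mu_j$ with mean squared error at most $5\Sigma_{jj}/n+CE\|\hat f-f\|^2$.

## 3. Examples

We evaluate the bounds analytically, under (A1)–(A5). Saying that the effective sample size is $N$ means that the minimax squared error has order $N^{-2r/(2r+1)}$ and the minimax separation has order $N^{-2r/(4r+1)}$.

**Example 1 (moderate cluster size).** Let $m\le c_0n$ and let $q=m$ be regular. The effective sample size is $n\sum_k\lambda_k^{-1}$, whatever the condition number. The lower bound in this case uses a single known covariance, so ignorance of $\Sigma$ costs only a constant.

**Example 2 (polynomial decay).** Let $\lambda_k=mk^{-a}$ with $1<a<4r$, and allow constants to depend on $a$. Up to constants, the case $a=2$ is the spectrum of Brownian motion on an equally spaced grid in $(0,1]$.

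For $q\asymp n$, summing the tail gives $\lambda_m^{(q)}\asymp\min(n,m)^{1-a}$, and at least half of the entries of $\lambda^{(q)}$ have this order. Therefore

$$N_q\asymp nm\min(n,m)^{a-1}. \tag{7}$$

Also $N_q\lambda_m^{(q)}\asymp nm$ and $N_q^\beta\le C(nm)^{(a+1)/(4r+1)}$, so $q$ is regular for large $n$. Thus (7) is the effective sample size for every $m$ allowed by (A5). It exceeds the number of observations by the factor $\min(n,m)^{a-1}$.

Now take $a=2$, $r\ge1$ and $m\ge n$. If the eigenvectors of $\Sigma$ were known, Lemma 3 with weights proportional to $1/\lambda_k$ along them would give squared error $O\{(nm^2)^{-2r/(2r+1)}\}$. When they are unknown, the minimax squared error has order $(n^2m)^{-2r/(2r+1)}$. Ignorance of the covariance therefore costs a factor of order at least $(m/n)^{2r/(2r+1)}$.

**Example 3 (many factors).** Let $r>1/4$ and let $n$ be large. Suppose that $\lambda_k=1$ for all $k>q_0$, where $q_0\le\min(c_0n,m/2)$. The effective sample size is $nm$, however large the first $q_0$ eigenvalues are. A random intercept corresponds to $q_0=1$.

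## 4. Concluding Remark

Under our conditions, estimation and model detection with an unknown covariance are governed by its spectrum, averaged beyond an index proportional to the number of subjects.

Two cases are not settled. The upper and lower bounds can differ if the spectrum falls steeply between the indices $c_0n$ and $8n$. For almost degenerate errors we have bounds for estimation only, and the index in the upper bound loses a factor $\log\log(nm)$.

The procedure also assumes equal cluster sizes and known $r,L,\kappa$. Its sample splitting and constants were chosen for the proofs, and its numerical performance has not been studied.

## References

[1] Hastie, T.J. and Tibshirani, R.J. (1990) *Generalized Additive Models*. Chapman and Hall, London.

[2] Wu, J. and Xue, L.G. (2014) Model Detection for Additive Models with Longitudinal Data. *Open Journal of Statistics*, **4**, 868-878.

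[3] Qu, A., Lindsay, B.G. and Li, B. (2000) Improving Generalised Estimating Equations Using Quadratic Inference Functions. *Biometrika*, **87**, 823-836.

[4] Zhang, H.H., Cheng, G. and Liu, Y. (2011) Linear or Nonlinear? Automatic Structure Discovery for Partially Linear Models. *Journal of the American Statistical Association*, **106**, 1099-1112.

[5] Lian, H. (2012) Shrinkage Estimation for Identification of Linear Components in Additive Models. *Statistics and Probability Letters*, **82**, 225-231.

[6] Li, X., Wang, L. and Nettleton, D. (2019) Sparse Model Identification and Learning for Ultra-High-Dimensional Additive Partially Linear Models. *Journal of Multivariate Analysis*, **173**, 204-228.

[7] Xue, L., Qu, A. and Zhou, J. (2010) Consistent Model Selection for Marginal Generalized Additive Model for Correlated Data. *Journal of the American Statistical Association*, **105**, 1518-1530.

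[8] Wang, L., Xue, L., Qu, A. and Liang, H. (2014) Estimation and Model Selection in Generalized Additive Partial Linear Models for Correlated Data with Diverging Number of Covariates. *The Annals of Statistics*, **42**, 592-624.

[9] Lu, Y., Zhang, T., Wang, Y. and Ran, M. (2026) Group-Sparse Smoothing for Longitudinal Models with Time-Varying Coefficients. arXiv:2603.07656.

[10] Ma, S. (2012) Two-Step Spline Estimating Equations for Generalized Additive Partially Linear Models with Large Cluster Sizes. *The Annals of Statistics*, **40**, 2943-2972.

[11] Wang, N. (2003) Marginal Nonparametric Kernel Regression Accounting for Within-Subject Correlation. *Biometrika*, **90**, 43-52.

[12] Yang, Y. (2001) Nonparametric Regression with Dependent Errors. *Bernoulli*, **7**, 633-655.

[13] Cai, T.T. and Yuan, M. (2011) Optimal Estimation of the Mean Function Based on Discretely Sampled Functional Data: Phase Transition. *The Annals of Statistics*, **39**, 2330-2355.

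[14] Li, K. (2026) Generalized Deep Regression for Repeated Measurements. arXiv:2609.25605.

[15] Ingster, Yu.I. and Suslina, I.A. (2003) *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, New York.

[16] Fan, J. and Jiang, J. (2005) Nonparametric Inferences for Additive Models. *Journal of the American Statistical Association*, **100**, 890-907.

[17] Butucea, C. and Stepanova, N. (2017) Adaptive Variable Selection in Nonparametric Sparse Additive Models. *Electronic Journal of Statistics*, **11**, 2321-2357.

[18] Krieg, D. (2019) Optimal Monte Carlo Methods for $L^2$-Approximation. *Constructive Approximation*, **49**, 385-403.

[19] Zhang, T. and Simon, N. (2022) A Sieve Stochastic Gradient Descent Estimator for Online Nonparametric Regression in Sobolev Ellipsoids. *The Annals of Statistics*, **50**, 2848-2871.

[20] Bach, F. and Moulines, E. (2013) Non-Strongly-Convex Smooth Stochastic Approximation with Convergence Rate $O(1/n)$. *Advances in Neural Information Processing Systems*, **26**.

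[21] Koltchinskii, V. and Mendelson, S. (2015) Bounding the Smallest Singular Value of a Random Matrix without Concentration. *International Mathematics Research Notices*, **2015**, 12991-13008.

[22] Lawrence, N. (2005) Probabilistic Non-Linear Principal Component Analysis with Gaussian Process Latent Variable Models. *Journal of Machine Learning Research*, **6**, 1783-1816.

[23] Bartlett, P.L., Long, P.M., Lugosi, G. and Tsigler, A. (2020) Benign Overfitting in Linear Regression. *Proceedings of the National Academy of Sciences*, **117**, 30063-30070.

[24] Bai, J. (2009) Panel Data Models with Interactive Fixed Effects. *Econometrica*, **77**, 1229-1279.

[25] Ibragimov, I.A. (1962) Some Limit Theorems for Stationary Processes. *Theory of Probability and Its Applications*, **7**, 349-382.

[26] Bradley, R.C. (2005) Basic Properties of Strong Mixing Conditions. A Survey and Some Open Questions. *Probability Surveys*, **2**, 107-144.

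[27] Vershynin, R. (2018) *High-Dimensional Probability*. Cambridge University Press, Cambridge.

[28] Van Trees, H.L. (1968) *Detection, Estimation, and Modulation Theory, Part I*. Wiley, New York.

[29] Davidson, K.R. and Szarek, S.J. (2001) Local Operator Theory, Random Matrices and Banach Spaces. In: *Handbook of the Geometry of Banach Spaces*, Vol. 1, North-Holland, Amsterdam, 317-366.

## Appendix: Proofs of Theorems

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm, and identify $V_K$ with $\mathbb R^p$. Expansion in Legendre polynomials on each interval and Taylor's formula give

$$p\le CK,\qquad \sup_x\sum_sB_s(x)^2\le CK,\qquad \inf_{g\in V_K}\|f-g\|\le CK^{-r}. \tag{8}$$

For positive definite $M$ and symmetric $P$, the Cauchy–Schwarz inequality gives

$$(\operatorname{tr}P)^2\le\operatorname{tr}(M^{-1})\operatorname{tr}(PMP). \tag{9}$$

Put $F_q(s)=\sum_k(\lambda_k^{(q)}+s)^{-1}$, which is nondecreasing in $q$ by Jensen's inequality. Note that

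$$\theta+\beta-1=\frac1{(2r+1)(4r+1)}>0. \tag{10}$$

Hence a regular $q$ has $\lambda_m^{(q)}\ge N_q^{-\theta}$. Both for $N=N_q$ with $q$ regular and for $N=\bar N_q$, the number $t=N^{-\theta}$ therefore satisfies

$$N/2\le nF_q(t)\le N,\qquad t\ge(2nm)^{-2r}. \tag{11}$$

The last inequality follows from $F_q(t)\le m/t$.

Let $U$ and $V$ be functions of the covariates up to visit $j$ and from visit $j+k$ onwards, in either order. Ibragimov's inequalities [25] state that

$$|\operatorname{Cov}(U,V)|\le2\phi(k)^{1/2}\|U\|_{L^2}\|V\|_{L^2},\qquad |\operatorname{Cov}(U,V)|\le2\phi(k)\|U\|_{L^1}\|V\|_{L^\infty}. \tag{12}$$

They also hold for vectors, with $E\langle U,V\rangle-\langle EU,EV\rangle$ on the left. For the first, sum over coordinates. For the second, bound $|E(V\mid U)-EV|$ by testing against a countable dense set of unit vectors.

The mixing coefficients of a pair of independent subjects are at most $2\phi(k)$ [26]. By (A1), (12) and a bound on row sums,

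$$E\,\Delta h(\Delta h)^{\mathrm T}=\Gamma(h)\preceq\bar\kappa\|h\|^2I. \tag{13}$$

**Lemma 1.** Assume (A1). Let $U_j\in\mathbb R^p$ and $H_j\in\mathbb R$ be centred functions of the covariates at visit $j$ of one subject or one pair, with $|U_j|\le1$ and $EH_j^2\le1$. For every $m\times m$ matrix $A$,

$$E\Big|\sum_{j,k}A_{jk}(U_jH_k-EU_jH_k)\Big|^2\le C\|A\|_F^2.$$

*Proof.* The left side is a symmetric quadratic form in the entries of $A$. The coefficient of $A_{jk}A_{j'k'}$ is

$$E\langle U_j,U_{j'}\rangle\,EH_kH_{k'}+\langle EU_jH_{k'},EU_{j'}H_k\rangle+\chi_{jkj'k'},$$

where $\chi_{jkj'k'}$ is the joint cumulant of the four variables, summed over the coordinates of $U$. By Schur's test it suffices to bound the absolute sum over $(j',k')$, uniformly in $(j,k)$. By (12), the first two terms have bounded sums.

Sort the four indices and let $g$ be the largest gap between neighbours. We claim that $|\chi_{jkj'k'}|\le C\phi(g)^{1/2}$. All moments in the cumulant are bounded by one, which settles $g=0$.

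For $g\ge1$, replace the variables to the right of the gap by an independent copy of that group. The cumulant then vanishes. Each second moment changes by at most $C\phi(g)^{1/2}$, and so does the fourth moment. For the latter, use the first inequality in (12) if $H_k$ and $H_{k'}$ are on opposite sides of the gap, and the second if they are on the same side. This proves the claim.

For given $(j,k)$, at most $(6g+1)^2$ choices of $(j',k')$ have largest gap $g$. Condition (A1) completes the proof. □

For a weight $A$, (A2) and (13) give

$$\kappa\|h\|^2\le E(\Delta h)^{\mathrm T}A\Delta h\le\bar\kappa\|h\|^2. \tag{14}$$

This is the only use of (A2). Let $f_K$ be the projection of $f$ onto $V_K$ in the inner product $E(\Delta g)^{\mathrm T}A\Delta h$. By (8) and (14), $\|f-f_K\|\le CK^{-r}$.

Call a random $u\in V_K$ *$(\alpha,\delta)$-bounded* if $Euu^{\mathrm T}\preceq\alpha I+R$ for some $R\succeq0$ with $\operatorname{tr}R\le\delta$.

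**Lemma 2.** Assume (A1)–(A4). There is a constant $C_1$ with the following property. Let $A$ be a fixed weight, and apply (2) with a batch of size $w\ge C_1K\operatorname{tr}A^2$ that is independent of $g$. If $u=g-f_K$ is $(\alpha,\delta)$-bounded, then $u^+=g^+-f_K$ is $(\alpha^+,\delta^+)$-bounded, where

$$\alpha^+=\gamma\alpha+C\operatorname{tr}(A^2\Sigma)/w,\qquad \delta^+=\gamma\delta+CK^{-2r}.$$

In particular,

$$E\|u^+\|^2\le\gamma E\|u\|^2+CK^{-2r}+CK\operatorname{tr}(A^2\Sigma)/w. \tag{15}$$

*Proof.* For one pair, put

$$\xi(h)=\sum_sB_s\big\{(\Delta B_s)^{\mathrm T}A\Delta h-E(\Delta B_s)^{\mathrm T}A\Delta h\big\},\qquad \zeta=\sum_sB_s(\Delta B_s)^{\mathrm T}Ae.$$

Lemma 1 and (8) give $E\|\xi(h)\|^2\le v\|h\|^2$ with $v=CK\operatorname{tr}A^2$. The restriction of $\xi$ to $V_K$ is a symmetric random matrix $\Xi$, so $E\Xi^2\preceq vI$. By (A3) and (13), $E\zeta=0$ and $E\zeta\zeta^{\mathrm T}\preceq\bar\kappa\operatorname{tr}(A^2\Sigma)I$.

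Let $G$ have entries $E(\Delta B_s)^{\mathrm T}A\Delta B_{s'}$, and put $T=I-G/\bar\kappa$. By (14), $0\preceq T\preceq(1-\kappa/\bar\kappa)I$. The definition of $f_K$ gives

$$u^+=Tu+\bar\kappa^{-1}\operatorname{ave}\{\xi(f-f_K)-\Xi u+\zeta\}.$$

Given $u$, the averaged terms are independent and centred. With $M=\alpha I+R$, it follows that

$$Eu^+u^{+\mathrm T}\preceq TMT+\frac3{\bar\kappa^2w}E\big\{\Xi M\Xi+\xi(f-f_K)\xi(f-f_K)^{\mathrm T}+\zeta\zeta^{\mathrm T}\big\}.$$

Choose $C_1$ so that $3v/(\bar\kappa^2w)\le\kappa/(2\bar\kappa)$. The terms arising from $\alpha I$ are then at most $\gamma\alpha I$. Those arising from $R$ are positive semidefinite with trace at most $\gamma\delta$, because $\operatorname{tr}E\Xi R\Xi\le v\operatorname{tr}R$. The term in $f-f_K$ has trace at most $CK^{-2r}$. This proves the first assertion.

For (15), take $\alpha=0$ and $R=Euu^{\mathrm T}$, and take traces. □

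**Lemma 3.** Assume (A1)–(A4), and let $2Q\{1+\log_2(nm)\}\le w\le n$. Suppose that a fixed weight $A$ and a number $\tau>0$ satisfy

$$\operatorname{tr}A^2\le w\tau^{1/(2r)},\qquad \operatorname{tr}(A^2\Sigma)\le Cw\tau^{1/\theta}.$$

Then $\operatorname{Fit}(A,\tau,w)$ uses at most $w$ pairs, and $E\|\operatorname{Fit}(A,\tau,w)-f\|^2\le C\tau$.

*Proof.* If $k_*<0$, then $\tau>\epsilon^{2r}$ and the claim is immediate. Suppose $k_*\ge0$. Since $\operatorname{tr}A^2\ge1/m$, we have $2^{k_*}\le nm$. The number of pairs used is at most $w/2+Q(k_*+1)\le w$.

At level $k$, the ratio of $2^k$ to the batch size is at most $4Q\epsilon\tau^{-1/(2r)}/w$. So Lemma 2 applies if $\epsilon\le1/(4QC_1)$, and the last term of (15) is at most $C\tau$.

Let $a_k$ be the value of $E\|g-f\|^2$ after level $k$, with $a_{-1}=\|f\|^2$. Applying (15) $Q$ times and the triangle inequality twice gives

$$a_k\le4\gamma^Qa_{k-1}+C(4^{-rk}+\tau)\le\tfrac12\,4^{-r}a_{k-1}+C(4^{-rk}+\tau).$$

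By induction, $a_{k_*}\le C(4^{-rk_*}+\tau)\le C\tau$. The final projection does not increase the error, because $\|f\|\le L\sqrt d$. □

By (A5), $w_\nu\ge cn/\min(\nu^2,J)$. Since $J\le C\log(nm)$, a large $C_0$ makes every $w_\nu$ exceed any prescribed multiple of $\log(nm)$. In particular $b_\nu\ge1$. Similarly, $w_\nu(J')\ge cn/\min\{\nu^2,\log(nm)\}$.

**Lemma 4.** Assume (A3) and (A5). For a suitable $c$, the event $\Omega_\nu=\{\hat S_\nu\succeq c\Sigma_{[b_\nu]}\}$ has probability at least $1-(nm)^{-2r-1}$.

*Proof.* Condition on $\hat f_{(\nu+1)}$ and put $h=f-\hat f_{(\nu+1)}$. Fix $u$ with $u^{\mathrm T}\Sigma u=1$. Let $\eta=u^{\mathrm T}e$, and let $\eta'$ be a conditionally independent copy given the covariates of the pair. By (A3) and Jensen's inequality,

$$E|\eta-\eta'|\ge E|\eta|\ge\kappa/\sqrt2,\qquad E(\eta-\eta')^2\le2.$$

The Paley–Zygmund inequality gives $P(|\eta-\eta'|\ge\kappa/3)\ge\kappa^2/16$. On this event, one of the identically distributed variables $\eta+u^{\mathrm T}\Delta h$ and $\eta'+u^{\mathrm T}\Delta h$ has modulus at least $\kappa/6$. Hence

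$$P\{|u^{\mathrm T}(e+\Delta h)|\ge\kappa/6\}\ge\kappa^2/32.$$

For $u$ supported on a given block, the sets $\{y:|u^{\mathrm T}y|\ge\kappa/6\}$ are unions of two half-spaces. They form a class of VC dimension at most $Cb_\nu$.

For a class of VC dimension $V$ and $w$ independent observations, the expected largest deviation of frequencies from probabilities is at most $C\sqrt{V/w}$ [27]. By the bounded differences inequality, this deviation exceeds its mean by $x$ with probability at most $e^{-2wx^2}$.

Since $b_\nu\le\epsilon w_\nu$, all the above frequencies are at least $\kappa^2/64$ with probability at least $1-e^{-cw_\nu}$, if $\epsilon$ is small. Then $u^{\mathrm T}\hat S_\nu u\ge c$ for all such $u$. A union bound over at most $m$ blocks completes the proof. □

For any $z>0$, put $W=(\hat S_\nu+zI)^{-1}$ and $A=W/\operatorname{tr}W$. As $A$ is block diagonal, $\operatorname{tr}(A^2\Sigma)=\operatorname{tr}(A^2\Sigma_{[b_\nu]})$. Also $W\preceq z^{-1}I$ and $W\hat S_\nu W\preceq W$. On $\Omega_\nu$ we therefore have

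$$\operatorname{tr}A^2\le\frac1{z\operatorname{tr}W},\qquad \operatorname{tr}(A^2\Sigma)\le\frac C{\operatorname{tr}W}. \tag{16}$$

**Lemma 5.** If $\Sigma\in\mathcal S(\lambda)$, $b\ge\max(4q,1)$ and $s>0$, then $\operatorname{tr}(\Sigma_{[b]}+sI)^{-1}\ge F_q(s)/4$.

*Proof.* If $b\ge m$, the trace is at least $F_m(s)\ge F_q(s)$.

Otherwise, write $\Sigma=\Sigma'+\Sigma''$ with both terms positive semidefinite, $\operatorname{rank}\Sigma'\le q$ and $\operatorname{tr}\Sigma''\le m\lambda_m^{(q)}$. There are at most $2m/b$ blocks, so $\Sigma'_{[b]}$ has rank at most $m/2$. Apply (9) with $P$ the projection onto its kernel:

$$\operatorname{tr}(\Sigma_{[b]}+sI)^{-1}\ge\frac{(m/2)^2}{m(\lambda_m^{(q)}+s)}\ge\frac{F_q(s)}4.\qquad\square$$

**Proof of Theorem 1.** Let $N=N_q$ in part a) and $N=\bar N_q$ in part b). Put

$$t=N^{-\theta},\qquad s=t+\lambda_m^{(q)},\qquad y_\nu=1+E\|\hat f_{(\nu)}-f\|^2/t.$$

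For small $c_0$, the inequality $b_\nu\ge4q$ holds for all $\nu\le J_0+1$ in part a), and for all $\nu\le J$ in part b). Consider such a $\nu$, and define

$$W_*=(\Sigma_{[b_\nu]}+sI)^{-1},\qquad T_\nu=\operatorname{tr}(W_*^2\hat S_\nu)/\operatorname{tr}W_*.$$

Since $F_q(s)\ge F_q(t)/2$, Lemma 5 and (11) give $n\operatorname{tr}W_*\ge N/16$.

The pairs used in $\hat S_\nu$ are independent of $\hat f_{(\nu+1)}$. So (A3) and (13) give $E\hat S_\nu\preceq\Sigma_{[b_\nu]}+\bar\kappa ty_{\nu+1}I$, and hence

$$ET_\nu\le1+\bar\kappa y_{\nu+1}t/s. \tag{17}$$

By (9) with $P=W_*$, simultaneously for all $z>0$,

$$\frac1{n\operatorname{tr}(\hat S_\nu+zI)^{-1}}\le\frac{16}N\Big(T_\nu+\frac zs\Big). \tag{18}$$

Take $z=\tau_\nu$, and put $x=\tau_\nu/t$ and $a=16n/w_\nu\le C\nu^2$. By (3) and (18), $x^{1/\theta}\le a(T_\nu+x)$. Considering the cases $x\le T_\nu$ and $x>T_\nu$ gives

$$x\le(2aT_\nu)^\theta+(2a)^{2r}. \tag{19}$$

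Condition on all data used before the fit in round $\nu$. On $\Omega_\nu$, (3) and (16) verify the hypotheses of Lemma 3. Off $\Omega_\nu$, the squared error is at most $4dL^2$. Lemma 4 and (11) therefore give $E\|\hat f_{(\nu)}-f\|^2\le CE\tau_\nu+Ct$. Together with (17), (19) and Jensen's inequality, this yields

$$y_\nu\le C\nu^{4r}(1+y_{\nu+1}t/s)^\theta\le C\nu^{4r}y_{\nu+1}^\theta. \tag{20}$$

The series $\sum_\nu\theta^\nu\log(C\nu^{4r})$ converges, so the constants remain bounded when (20) is iterated.

In part b), we obtain $y_1\le Cy_{J+1}^{\theta^J}$. Here $y_{J+1}\le C(nm)^{2r}$ by (11), and $\theta^J\le e^{-J/(2r+1)}\le1/\log(nm)$. Thus $y_1\le C$.

In part a), boundedness of the estimators gives $y_{J_0+2}\le CN$. Iterating (20) down to $\nu=2$ gives $y_2\le CN^{\theta^{J_0}}$. By (6), (10) and the choice of $J_0$,

$$t/s\le N^{1-\theta-\beta}\le N^{-\theta^{J_0}}.$$

Hence $y_2t/s\le C$, and the first inequality in (20) gives $y_1\le C$. By (17), we also have $ET_1\le C$ in this case. □

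**Proof of Theorem 2.** Keep the notation of part a) above, and now put $x=N/\hat M$. By (6), $s\ge z(N)$, so $z(\hat M)/s\le x^{1-\beta}$. Equations (4) and (18) give $x\le16(T_1+x^{1-\beta})$, and hence $x\le32T_1+32^{1/\beta}$. Thus $Ex\le C$, and Jensen's inequality gives

$$E\hat\rho^2\le C\rho_q^2. \tag{21}$$

Let $E_*$ denote expectation given the first two groups. We claim that, on $\Omega_1$, every fixed orthogonal projection $P$ satisfies

$$E_*\{D(P)-\|Pf\|\}^2\le C\hat\rho^2. \tag{22}$$

If $\epsilon\hat M^\beta<1$, then $D(P)=0$ and $\hat\rho>\epsilon^r$, so (22) holds. Otherwise $K^{-r}\asymp\hat\rho$, and (4) gives $K\le nm$. By (4) and (16), the weight $A=W/\operatorname{tr}W$ satisfies

$$K\operatorname{tr}A^2\le\frac{\epsilon n}{\log(nm)},\qquad \operatorname{tr}(A^2\Sigma)\le\frac{Cn}{\hat M}.$$

For small $\epsilon$, Lemma 2 applies to all $J'$ steps. The errors $u'=g'-f_K$ and $u''=g''-f_K$ are conditionally independent, identically distributed and $(\alpha,\delta)$-bounded, with

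$$\alpha\le\frac C{\hat M}\sum_{\nu\ge1}\nu^2\gamma^{\nu-1}\le\frac C{\hat M},\qquad \delta\le\gamma^{J'}\|f_K\|^2+CK^{-2r}\le C\hat\rho^2.$$

Since $\hat M^{\beta/2-1}=\hat\rho^2$, the matrix $M=E_*u'u'^{\mathrm T}$ satisfies $\|M\|_F\le\alpha\sqrt p+\delta\le C\hat\rho^2$.

Put $v=\|Pf_K\|$ and

$$H=\langle Pg',Pg''\rangle-v^2=\langle Pf_K,u'\rangle+\langle Pf_K,u''\rangle+\langle Pu',u''\rangle.$$

Each of the first two terms has conditional second moment at most $v^2\|M\|_F$. By independence, the third has conditional second moment at most $\|M\|_F^2$. Therefore $E_*H^2\le C(v^2\hat\rho^2+\hat\rho^4)$.

If $v\le\hat\rho$, use $\{D(P)-v\}^2\le|H|$. If $v>\hat\rho$, use $\{D(P)-v\}^2\le H^2/v^2$. In both cases $E_*\{D(P)-v\}^2\le C\hat\rho^2$. As $\|f-f_K\|\le C\hat\rho$, this proves (22).

By Lemma 4, (21), (22) and Markov's inequality, the following hold with probability at least $1-C\omega^{-2}-n^{-1}$:

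$$\hat\rho<\omega\rho_q/2,\qquad \big|D(P)-\|Pf\|\big|\le\omega\hat\rho\quad\text{for all }P\in\{P_l,R_l:l\le d\}.$$

On this event, $Pf=0$ implies $D(P)\le\omega\hat\rho$, while $\|Pf\|\ge\omega^2\rho_q$ implies $D(P)>\omega\hat\rho$. This proves a)–c).

Finally, $\tilde f=(I-\hat P)\hat f$, where $\hat P$ is a sum of mutually orthogonal projections among the $P_l$ and $R_l$. Each of them has $D(P)\le\omega\hat\rho$, and so $\|Pf\|\le\omega\hat\rho+\big|D(P)-\|Pf\|\big|$. Also

$$\|\tilde f-f\|^2\le\|\hat f-f\|^2+\|\hat Pf\|^2.$$

Apply Theorem 1 to the first term. For the second, use (21) and (22) on $\Omega_1$, and Lemma 4 and (11) on its complement. □

**Proof of Corollary 1.** All weights are now diagonal, and $\operatorname{Var}h(X_{ij})\ge\kappa\|h\|^2$. Hence (14) still holds. Lemma 4 holds with blocks of size one, and Lemma 5 applies with $b=1$ and $q=0$. The proofs are otherwise unchanged. □

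**Lemma 6.** Assume (A1), and let the errors be $N(0,\Sigma)$, independent of the covariates, with $\Sigma$ positive definite and known. Let $N\ge1$ and $t=N^{-\theta}$, and suppose that $n\operatorname{tr}(\Sigma+tI)^{-1}\le C_2N$ for a constant $C_2\ge1$. The following hold for all procedures, including randomized ones, with $c$ depending also on $C_2$.

a) Every estimator has $P(\|\check f-f\|^2\ge ct)\ge c$ for some $\mu$ and some $f$ satisfying (A4).

b) If also $\Sigma\succeq C_2^{-1}N^{\beta-1}I$, then every labelling rule errs with probability at least $2/5$ for some $\mu$ and some $f$ satisfying (A4) with $\operatorname{sep}(f)\ge cN^{-2r/(4r+1)}$.

*Proof.* Fix a smooth $\psi$ with compact support in $(0,1)$, such that $\int\psi=\int x\psi=0$ and $\int\psi^2=1$. For an integer $K\ge1$, put

$$\psi_k(x)=\sqrt K\,\psi(Kx^{(1)}-k+1),\qquad f_\vartheta=\sum_{k=1}^K\vartheta_k\psi_k,\qquad |\vartheta_k|\le a=\eta K^{-r-1/2}.$$

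For a small constant $\eta$, these functions satisfy (A4). They are orthogonal to linear functions, and $\|f_\vartheta\|=|\vartheta|$.

Take $\mu_j=-Ef_\vartheta(X_{ij})$. Given the covariates, the data follow a Gaussian linear model in $\vartheta$ with information matrix

$$\mathcal I=\sum_i\Psi_i^{\mathrm T}\Sigma^{-1}\Psi_i,\qquad (\Psi_i)_{jk}=\psi_k(X_{ij})-E\psi_k(X_{ij}).$$

a) Let $K=\lceil4C_2Nt\rceil\asymp N^{1/(2r+1)}$. Write $\mathcal I=\mathcal I_1+\mathcal I_2$, where $\mathcal I_1$ comes from the eigenvalues of $\Sigma$ that are at most $t$. There are at most $2t\operatorname{tr}(\Sigma+tI)^{-1}$ such eigenvalues, so $\operatorname{rank}\mathcal I_1\le K/2$. By (13), $E\operatorname{tr}\mathcal I_2\le2\bar\kappa C_2KN$.

Give $\vartheta$ the prior density $\prod_ka^{-1}\cos^2\{\pi\vartheta_k/(2a)\}$ on $[-a,a]^K$, whose information matrix is $\pi^2a^{-2}I$. The matrix van Trees inequality [28] states that the Bayes quadratic risk, given the covariates, is at least $\operatorname{tr}(\mathcal I+\pi^2a^{-2}I)^{-1}$.

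Apply (9) with the projection onto the kernel of $\mathcal I_1$, and then Jensen's inequality. The Bayes risk is at least

$$\frac{(K/2)^2}{E\operatorname{tr}\mathcal I_2+\pi^2Ka^{-2}}\ge\frac{cK}N\ge ct.$$

Projecting an estimator onto the convex set $\{f_\vartheta\}$ does not increase its loss, and makes the loss at most $4Ka^2\le Ct$. The bound in probability follows.

b) By (10), $\Sigma\succeq C_2^{-1}tI$. Hence $n\operatorname{tr}\Sigma^{-1}\le CN$ and $n\operatorname{tr}\Sigma^{-2}\le CN^{2-\beta}$. Let $K=\lceil N^\beta\rceil$. Using (13) for the mean of $\mathcal I$, and Lemma 1 for the variance of each column, we get

$$E\|\mathcal I\|_F^2\le CKN^2+CK^2n\operatorname{tr}\Sigma^{-2}\le CKN^2.$$

Thus $V=a^4\|\mathcal I\|_F^2$ has $EV\le C\eta^4$.

Let $\vartheta$ and $\vartheta'$ be independent and uniform on $\{-a,a\}^K$. Given the covariates, the chi-square divergence of the resulting mixture from the law under $f=0$ satisfies, when $V\le1/2$,

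$$1+\chi^2=E\exp(\vartheta^{\mathrm T}\mathcal I\vartheta')\le\det(I-a^4\mathcal I^2)^{-1/2}\le e^V.$$

The first inequality replaces each vector of signs by a Gaussian vector, using $\cosh x\le e^{x^2/2}$.

The conditional total variation distance is therefore at most $\sqrt{2V}$, a bound that is trivial for $V>1/2$. Its expectation is at most $C\eta^2\le1/5$ for small $\eta$. Every function in the mixture has a nonlinear first component and $\operatorname{sep}(f_\vartheta)=\eta K^{-r}$. So every rule errs with probability at least $2/5$, either at $f=0$ or at one of these functions. □

**Proof of Theorem 3.** In part b) put $N=N_q$. In both parts let $t=N^{-\theta}$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. If $m\le q$, then (6) and (11) show that Lemma 6 applies with $\Sigma=\Lambda$.

Suppose now that $m>q\ge8n$. We show that the problem is essentially at least as hard as one with independent errors of variance

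$$v=\lambda_m^{(4n)}/576.$$

We use the following bounds [29]. For a $k\times k'$ standard Gaussian matrix with $k\ge k'$, each of the events

$$s_{\max}>\sqrt k+\sqrt{k'}+x,\qquad s_{\min}<\sqrt k-\sqrt{k'}-x$$

for the extreme singular values has probability at most $e^{-x^2/2}$.

Let $G_1$ and $G_2$ be independent standard Gaussian matrices of sizes $n\times m$ and $m\times m$. Consider the error matrix

$$\mathcal E=G_1\Lambda^{1/2}G_2/(3\sqrt m).$$

Given $G_2$, its rows are independent $N(0,\Sigma)$ with $\Sigma=G_2^{\mathrm T}\Lambda G_2/(9m)$. This matrix is almost surely positive definite. It belongs to $\mathcal S(\lambda)$ when $s_{\max}(G_2)\le3\sqrt m$, which fails with probability at most $e^{-m/2}$.

Given $G_1$, the columns of $\mathcal E$ are independent $N(0,S)$ with $S=G_1\Lambda G_1^{\mathrm T}/(9m)$. Divide the columns of $G_1$ into consecutive sets of $4n$, discarding an incomplete last set. Then

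$$G_1\Lambda G_1^{\mathrm T}\succeq\sum_{g=1}^{\lfloor m/(4n)\rfloor}\lambda_{4ng}\mathcal W_g,\qquad 4n\sum_g\lambda_{4ng}\ge\sum_{k>4n}\lambda_k,$$

where each $\mathcal W_g$ is an $n\times n$ Wishart matrix with $4n$ degrees of freedom.

The inequality $\mathcal W_g\succeq(n/4)I$ fails with probability at most $e^{-n/8}$. By Markov's inequality, the indices at which it fails carry at most half of $\sum_g\lambda_{4ng}$, except with probability at most $2e^{-n/8}$. Outside that exceptional event,

$$S\succeq\frac1{288m}\sum_{k>4n}\lambda_k\,I\succeq vI.$$

Suppose that a procedure fails with probability at most $\alpha$ for all $\Sigma\in\mathcal S(\lambda)$ and all $(\mu,f)$ under consideration. With the errors $\mathcal E$, it then fails with probability at most $\alpha+e^{-m/2}$.

Given data with independent $N(0,v)$ errors, draw $G_1$. If $S\succeq vI$, add independent $N(0,S-vI)$ vectors to the columns of the response matrix. Then apply the procedure. The modified errors are independent of the covariates, and their law is within total variation distance $2e^{-n/8}$ of that of $\mathcal E$. We have thus obtained a randomized procedure for the covariance $vI$ that fails with probability at most $\alpha+3e^{-n/8}$.

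It remains to check the hypotheses of Lemma 6 for $vI$. Since $m-4n\ge m/2$, (11) gives

$$\frac{nm}{v+t}\le1152\,nF_{4n}(t)\le1152\,nF_q(t)\le1152\,N.$$

If $q$ is regular, then also $v\ge\lambda_m^{(q)}/576\ge N_q^{\beta-1}/576$. Lemma 6 now gives $\alpha+3e^{-n/8}\ge c$ in part a), and $\alpha+3e^{-n/8}\ge2/5$ in part b). Both assertions follow for $n\ge C_0$. □
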